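# A Short Analysis of Representation Learning with Tractable Planning in Low-Rank POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2023) state two sample complexity theorems for PORL², an algorithm that combines maximum likelihood estimation (MLE), an elliptical bonus and short-memory planning. We give a short, self-contained analysis built on one application of the Cauchy–Schwarz inequality. For $L$-decodable POMDPs it proves their theorem for their algorithm, with a better dependence on the horizon. For $\gamma$-observable POMDPs we show that their theorem is false for the algorithm as printed. After we adjust the bonus and the exploration depth, the same argument proves the claimed bound, and in fact a polynomial one, with the same oracle and planner.

## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) must infer the state from its history, and learning is intractable without further structure. Two useful structures are *decodability*, where the last $L$ steps determine the law of the next state, and *observability*, where separated state distributions produce separated observations. For both, Guo et al. (2023) state that PORL² finds an $\epsilon$-optimal policy within

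$$\tilde O\big(H^5A^{2L}d^4\log(|\mathcal F|/\delta)/\epsilon^2\big)\tag{1}$$

episodes. Here $H$ is the horizon, $A$ the number of actions, $d$ the rank and $\mathcal F$ the model class.

Two obstacles make their proof long. (1) A policy remembers the past, so its future is not a fixed linear function of the current feature. (2) Under observability the finite window is only approximate, and its error enters every estimate. We therefore ask:

> *Can one elementary inequality handle both settings?*

It can. For (1), we *freeze* the history inside the policy and the Bellman residual. What remains is an experiment on the next few steps, and its mean is linear in the feature of whichever history precedes it. For (2), we do all the statistics with exact features and let the window affect only the planner.

Theorem 1 proves (1) in the decodable case. In the observable case, Proposition 1 refutes (1) for the printed algorithm, and Theorem 2 proves it for a corrected one.

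| Step | Guo et al. (2023) | This paper |
|---|---|---|
| Memory of the policy | Moment-matching policies, with an imported lemma | Freeze the history |
| Transfer of error | Four $L$-step-back inequalities | One test lemma and one pigeonhole lemma |
| Empirical covariance | Imported matrix concentration | Scalar Chernoff bounds |
| First $L$ steps | Extended POMDP, almost optimism | Exact optimism |
| Window error | Imported filter stability, used throughout | Proved here, used once |

*Table 1: Ingredients of the two analyses.*

## 2 Related Work

**Learning in POMDPs.** Moment matching is due to Efroni et al. (2022), and the later analysis of Zhang et al. (2024) also relies on it. Liu et al. (2022) and Chen et al. (2022) analyze version-space algorithms through operator products instead. The closest work to ours is PSR-UCB (Huang et al., 2023), a different algorithm that needs a full-history planner. The ideas of bounding trajectory error by an empirical bonus, and of comparing fitted and true bonuses, appear there. Our residuals in the observable case are built from the value link functions of Uehara et al. (2022b).

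Golowich et al. (2022) show that an observable filter forgets its prior in about $\gamma^{-4}\log(1/\epsilon)$ or $\gamma^{-2}\log^2(1/\epsilon)$ steps. Lemma 5 gives $\gamma^{-2}\log(1/\epsilon)$. It borrows their use of a square-root potential and applies it to the variance of a likelihood ratio, a quantity studied by Kim and Mehta (2023). Dobson et al. (2026) obtain an exponent of order $\gamma^{-2}$ for tabular planning without filter stability.

**Representation learning in RL.** Lemma 2 descends from the one-step-back inequality of Agarwal et al. (2020) and Uehara et al. (2022a). The likelihood argument is that of Zhang (2006) and Agarwal et al. (2020). Lemma 4 is an $\ell_1$ pigeonhole principle like that of Liu et al. (2022), and its proof resembles online Lewis weights (Woodruff and Yasuda, 2023). For low-rank MDPs, Huang and Cheng (2026) also combine test functions, Hellinger errors and a logarithmic summation bound.

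## 3 Preliminaries

**Notations.** We write $\|v\|_M^2=v^\top Mv$, $\rho(g)=\int g\,d\rho$ and $\beta=\log(3H|\mathcal F|/\delta)$. TV is half the $L^1$ distance. The symbol $\tilde O$ hides polylogarithms of the displayed quantities, such as $L\le\log_2A^L$. The theorems of Guo et al. likewise omit a logarithm of the number of rounds that appears in their regret bounds.

**POMDP setting.** An episode starts at $s_1\sim d_0$. At step $h\le H$ the agent sees $o_h\sim\mathbb O_h(\cdot|s_h)$. If $h<H$, it then takes one of $A\ge2$ actions. The state and observation spaces may be infinite, and all kernels have densities.

For $0\le h<H$ the *history* is $x_h=(o_1,a_1,\dots,o_h,a_h)$. Its *window* consists of its last $\min(L,h)$ observation–action pairs. The return is $R=\sum_hr_h(o_h)$ with $r$ known. We write $V^\pi$ for its mean under $\pi$, and $V^*$ for the optimum over all history-dependent policies.

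We scale rewards so that $0\le R\le1$, as the optimism proof of Guo et al. does. If only $r_h\in[0,1]$ is assumed, run the algorithm on $r/H$ with accuracy $\epsilon/H$. Both of our theorems still give (1) in that case.

**Low-rank models.** The finite class $\mathcal F$ contains the true model $\theta^*$. Each $\theta\in\mathcal F$ is a POMDP with maps $\xi_h^\theta,\omega_h^\theta$ into dimension at most $d$. For every history $x$, the function $\xi_h^\theta(x)^\top\omega_h^\theta(\cdot)$ is a probability density. If $x$ has positive likelihood under $\theta$, it is the law of $s_{h+1}$ given $x_h=x$.

For a low-rank transition $\psi_h(s,a)^\top\omega_h(s')$, this holds with $\xi_h=\mathbb E[\psi_h(s_h,a_h)|x_h]$. At $h=0$ we take $\xi_0=1$ and $\omega_0=d_0$. The next observation has density

$$p_h^\theta(o|x)=\xi_h^\theta(x)^\top\mu_h^\theta(o),\qquad \mu_h^\theta=\mathbb O_{h+1}^\theta\omega_h^\theta .$$

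We use the standard normalization, on which the step-back lemmas of Guo et al. also rely:

$$\|\xi_h^\theta\|_2\le1,\qquad \Big\|\int f\,\omega_h^\theta\Big\|_2\le\sqrt d\quad\text{whenever }|f|\le1.\tag{2}$$

## 4 Warmup: Decodable Low-Rank POMDPs

**Assumption 1.** For every $\theta\in\mathcal F$, the feature $\xi_h^\theta(x)$ depends only on the window of $x$.

Thus every candidate is itself a decodable POMDP. Guo et al. use this when they condition on the latent state of the fitted model. Remark 1 in Appendix B shows that it cannot be dropped.

### 4.1 Algorithm Description

We write PORL² with an exploration depth $\ell$. Algorithm 1 of Guo et al. is the case $\ell=L$. Start from any policy $\pi^0$, and for $k=1,\dots,K$ do the following.

1. For each $0\le h<H$, sample $(x_h,o_{h+1})$ using $\pi^{k-1}$, except that the last $\min(\ell,h)$ actions are uniform. Add the sample to $\mathcal D_h$. Add an independent sample with $2\ell$ in place of $\ell$ to $\mathcal D_h'$.
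2. Choose $\hat\theta_k\in\mathcal F$ maximizing $\sum_h\sum_{(x,o)\in\mathcal D_h\cup\mathcal D'_h}\log p_h^\theta(o|x)$.
3. Compute the following quantities for $\theta=\hat\theta_k$. The analysis also uses them for other $\theta$.
$$\Sigma_h^{\theta,k}=\lambda_kI+\sum_{x\in\mathcal D_h}\xi_h^\theta(x)\xi_h^\theta(x)^\top,\quad q_h^{\theta,k}=\|\xi_h^\theta\|^2_{(\Sigma_h^{\theta,k})^{-1}},\quad b_h^{\theta,k}=\min\Big\{\alpha_k\sqrt{q_h^{\theta,k}},\,2\Big\}.$$
4. Let $\pi^k$ maximize reward plus bonus in the fitted MDP on windows. This is LSVI-LLR, which we treat as exact dynamic programming, as Guo et al. do.

The output $\bar\pi$ is the uniform mixture of $\pi^0,\dots,\pi^{K-1}$. Throughout, $1\le\lambda_0=\lambda_1\le\lambda_2\le\cdots$ and

$$\alpha_k=9\sqrt{\ell A^\ell\beta+\lambda_kd}.$$

For $\ell=L$, this lies within the $\tilde\Theta$ choice of Guo et al.

### 4.2 Analysis

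**Theorem 1.** *Under Assumption 1, take $\ell=L$ and $\lambda_k=\Theta(d\log(|\mathcal F|k/\delta))$. For $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ we have $V^*-V^{\bar\pi}\le\epsilon$ after*

$$2HK=\tilde O\Big(\frac{H^3A^Ld^2(A^L+d^2)\beta}{\epsilon^2}+\frac{H^4A^Ld\beta}{\epsilon}\Big)$$

*episodes. This is at most (1), even with $\epsilon/H$ in place of $\epsilon$.*

## 5 Observable Low-Rank POMDPs

**Assumption 2.** Every $\theta\in\mathcal F$ has transitions $\psi_h^\top\omega_h$ of rank at most $d$. Its emissions satisfy $\|\mathbb O_hm-\mathbb O_hm'\|_1\ge\gamma\|m-m'\|_1$ for all state distributions $m,m'$, where $0<\gamma\le1$.

Candidates that violate the second condition can be discarded in advance.

### 5.1 The Window MDP

We keep the construction used by Guo et al. For $h\le L$ let $\phi_h=\xi_h$. For $h>L$, put a fixed prior $m_{h-L}$ on $s_{h-L+1}$, run the Bayes filter through the window, and let $\phi_h(x_h)$ be the resulting mean of $\psi_h(s_h,a_h)$. Impossible windows receive an arbitrary belief. The prior $m_t$ is the average of $\psi_t^\top\omega_t$ over a G-optimal design for $\psi_t$. The *window MDP* draws $o_{h+1}$ from $\phi_h^\top\mu_h$.

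Algorithm 3 of Guo et al. takes $\ell=L$ and uses $\phi$ in place of $\xi$ in steps 3 and 4.

**Proposition 1.** *Fix any constants and logarithmic factors in the parameters of Theorem 2 of Guo et al., and let $\epsilon=\delta=1/4$. There are instances of Assumption 2 with $d=3$, $\gamma=1/2$, $|\mathcal F|=2$ and $A\to\infty$ on which their Algorithm 3 fails. For a suitable $\pi^0$ and choice among likelihood maximizers, with probability tending to one, every iterate satisfies $V^*-V^{\pi^k}\ge1/2$.*

The reason is that noise occasionally imitates a window from an unvisited state, so the bonus for that state decays without a visit. In their proof, optimism requires a term $k\epsilon_1$ in $\alpha_k^2$, where $\epsilon_1$ is the window error. That term is dropped when the regret is summed.

### 5.2 Algorithm and Analysis

Remove linear dependencies among the coordinates of $\omega_h$, so that $v\mapsto\|v^\top\omega_h\|_1$ is a norm. By John's theorem (1948), every norm in dimension at most $d$ is within a factor $\sqrt d$ of a Euclidean one. We may therefore choose the basis so that

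$$\|v\|_2\le\|v^\top\omega_h\|_1\le\sqrt d\,\|v\|_2.\tag{3}$$

This leaves the model unchanged and implies (2).

Let $\kappa=6d/\gamma$. The corrected algorithm takes $\ell=1$ and $\lambda_k=A\beta$, and builds $\Sigma$ from the exact features $\xi$, as in step 3. It plans in the fitted window MDP with reward $r/\kappa$ and bonus $\min\{\alpha_k\|\phi_h\|_{\Sigma_h^{-1}},2\}$.

**Theorem 2.** *Under Assumption 2, let $\epsilon,\delta\in(0,1)$ and $L\ge8\gamma^{-2}\log(360H^2d^2/(\gamma\epsilon))$. With probability at least $1-\delta$, the corrected algorithm has $V^*-V^{\bar\pi}\le\epsilon$ after*

$$2HK=\tilde O\big(H^5A^2d^8\beta/(\gamma^6\epsilon^2)\big)$$

*episodes.*

The window length of Guo et al., with a large enough constant, is admissible. Every admissible $L$ has $A^{2L-2}\ge e^L\ge H^2d^4/\gamma^6$. Hence the bound is at most (1), again even with $\epsilon/H$ in place of $\epsilon$.

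## 6 Highlights of the Analysis

In round $k$, a hat refers to $\hat\theta_k$ and a star to $\theta^*$. Plain $\mathbb E^\pi$ is expectation in the true model, and $B^\theta=\sum_{h<H}b_h^{\theta,k}(x_h)$. Let $\rho_h^i$ and $\tilde\rho_h^i$ be the laws of the histories that $\pi^i$ contributes to $\mathcal D_h$ and $\mathcal D_h'$.

The *block* after step $h$ is $(o_{h+1},a_{h+1},\dots,o_{\min(h+\ell+1,H)})$. Let $\nu$ be an action rule that sees only the block. Write $P_x^{\theta,\nu}$ for the law of the block when $\theta$ is started from $s_{h+1}\sim\xi_h^\theta(x)^\top\omega_h^\theta$ and run with $\nu$. Define

$$\Delta_h^\theta(x)=\max_\nu\mathrm{TV}(P_x^{\theta,\nu},P_x^{\theta^*,\nu}),\qquad \eta_h^\theta(x)=1-\int\sqrt{p_h^\theta(o|x)\,p_h^*(o|x)}\,do .$$

**MLE guarantee.** All the randomness is handled by one event, on which we work from now on.

**Lemma 1.** *With probability at least $1-\delta$, for all $k\le K$, $h<H$ and $\theta\in\mathcal F$:*

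- (a) $\sum_{i<k}\sum_t(\rho_t^i+\tilde\rho_t^i)(\hat\eta_t)\le\beta$;
- (b) $\sum_{x\in\mathcal D_h}\hat\Delta_h(x)^2\le9\ell A^\ell\beta$ *in round $k$;*
- (c) $\sum_{i<K}\rho_h^i(q_h^{\theta,i})\le\bar d:=4d\log(1+K)+2\beta/\lambda_1$.

**Tests.** A *test* at step $h$ consists of a rule $\nu$ and a function $f$ of the block with $|f|\le1$. Its *response* is $F^\theta(x)=\int f\,dP_x^{\theta,\nu}$. The following is the central inequality.

**Lemma 2.** *Let $\{\theta,\theta'\}=\{\hat\theta_k,\theta^*\}$. If a test satisfies $\sum_{x'\in\mathcal D_h}F^{\theta'}(x')^2\le\lambda_k$, then $|F^\theta(x)|\le b_h^{\theta,k}(x)$ for every $x$.*

**Optimism.** Lemma 2 holds for all tests at once, so we may choose a different test for each history. Choosing frozen Bellman residuals gives the next lemma.

**Lemma 3.** *Let $\pi$ be any policy and $R$ any $[0,1]$-valued function of the trajectory.*

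- (a) *Under Assumption 1 with $\ell=L$, we have $|\hat{\mathbb E}^\pi R-\mathbb E^\pi R|\le\hat{\mathbb E}^\pi\hat B$.*
- (b) *Under Assumption 2 and (3) with $\ell=1$, we have $|\hat{\mathbb E}^\pi R-\mathbb E^\pi R|\le\kappa\min\{\hat{\mathbb E}^\pi\hat B,\ \mathbb E^\pi B^*\}$.*

**Summing the bonuses.** The windows sampled at depth $L$ have laws in a $d$-dimensional space. This yields a pigeonhole principle.

**Lemma 4.** *Let $\ell=L$, $C\ge1$ and $\Gamma=8A^Ld\log(1+K)$. Let $g_1,\dots,g_{K-1}$ be $[0,1]$-valued functions of the window of $x_h$, with $\sum_{i<k}\rho_h^i(g_k)\le C$ for all $k$. Then $\sum_k\mathbb E^{\pi^k}g_k\le\Gamma C$.*

**Window error.** The last lemma is needed only for the planner in Theorem 2.

**Lemma 5.** *In any model satisfying Assumption 2, under any policy,*
$$\mathbb E\|(\xi_h-\phi_h)^\top\omega_h\|_1\le\varepsilon_L:=\sqrt d\,e^{-\gamma^2L/8}.$$

## 7 Conclusion

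Freezing the history reduces optimism in low-rank POMDPs to the Cauchy–Schwarz inequality. This proves the decodable guarantee of PORL². It also proves the observable guarantee once the algorithm is corrected, and Proposition 1 shows that some correction is necessary. We have not optimized the powers of $d$ and $\gamma$ in Theorem 2.

## A Technical Lemmas

**Lemma A.1 (elliptical potential).** *If $\Lambda_i=\lambda I+\sum_{j\le i}u_ju_j^\top$ in dimension at most $d$, then*
$$\sum_i\|u_i\|^2_{\Lambda_i^{-1}}\le d\log\Big(1+\frac{\sum_i\|u_i\|_2^2}{d\lambda}\Big).$$

*Proof.* The $i$-th term equals $1-\det\Lambda_{i-1}/\det\Lambda_i\le\log(\det\Lambda_i/\det\Lambda_{i-1})$. Telescope, and apply the AM–GM inequality to the eigenvalues. ∎

**Lemma A.2.** *Let $Y_i\ge0$ be adapted, with conditional means at most $e^{-c_i}$ for predictable $c_i$. Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$. Each of the following holds for all $k$ simultaneously, with probability at least $1-e^{-\beta}$:*
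$$\sum_{i<k}(\log Y_i+c_i)\le\beta,\qquad \sum_{i<k}X_i\le2\sum_{i<k}\bar X_i+\beta,\qquad \sum_{i<k}\bar X_i\le2\sum_{i<k}X_i+2\beta .$$

*Proof.* The first is the maximal inequality for the nonnegative supermartingale $\prod_iY_ie^{c_i}$. The others follow from it, using $e^X\le1+2X$ and $e^{-X}\le1-X/2$. ∎

We also use three standard facts.

- **(F1)** If $\eta=1-\int\sqrt{pp'}$, then $\int(\sqrt p-\sqrt{p'})^2=2\eta$ and $\mathrm{TV}(p,p')^2\le1-(1-\eta)^2\le2\eta$.
- **(F2)** The TV distance between two sequential laws is at most the sum of their one-step TV distances, averaged under either law. To see this, couple them until they first differ.
- **(F3)** Replacing $j$ uniform actions by any other rule multiplies the density of a history by at most $A^j$.

## B Proof of Theorem 1

**Proof of Lemma 2.** Let $\bar f(s)$ be the mean of $f$ when $\theta$ starts at $s_{h+1}=s$ and runs with $\nu$. It does not depend on $x$, because the test sees only the block. Hence $F^\theta(x)=\xi_h^\theta(x)^\top w$, where $w=\int\bar f\,\omega_h^\theta$ and $\|w\|_2^2\le d$. Since $|F^\theta-F^{\theta'}|\le2\hat\Delta_h$, Lemma 1(b) gives

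$$\|w\|^2_{\Sigma_h^{\theta,k}}\le\lambda_kd+\sum_{x'\in\mathcal D_h}\big(2F^{\theta'}(x')^2+8\hat\Delta_h(x')^2\big)\le3\lambda_kd+72\ell A^\ell\beta\le\alpha_k^2 .$$

Cauchy–Schwarz yields $|F^\theta|\le\alpha_k(q_h^{\theta,k})^{1/2}$, and also $|F^\theta|\le1$. ∎

**Proof of Lemma 3(a).** For $1\le h\le H$, let $g_h$ be the mean of $R$ when the trajectory up to $o_{\min(h+L,H)}$ is continued using $\pi$ and the true predictions $p^*$. This is defined for every trajectory. With $g_0=\mathbb E^\pi R$,

$$R-g_0=\sum_{h<H}(g_{h+1}-g_h).\tag{4}$$

Fix a history $x$ at step $h$ and *freeze* it: substitute $x$ for $x_h$, both in $\pi$ and in $g_{h+1}-g_h$. The result is a test $(\nu,f)$. Its true response vanishes at every stored history $x'$:

- If $h=0$, then $x'=x$ is empty and $\mathbb E^\pi g_1=g_0$.
- If $h\ge1$ and $h+L\ge H$, then $f=0$.
- Otherwise, $g_h$ is the average of $g_{h+1}$ over $a_{h+L}\sim\nu$ and $o_{h+L+1}\sim p^*_{h+L}$. This prediction depends only on the window $(o_{h+1},\dots,a_{h+L})$, which lies inside the block. So it is the same after $x'$ as after $x$.

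Lemma 2 now gives $|\hat{\mathbb E}^\pi[g_{h+1}-g_h\mid x_h=x]|\le\hat b_h(x)$. Take $\hat{\mathbb E}^\pi$ in (4). ∎

**Proof of Lemma 4.** Let $t=\max(h-L,0)$. Under $\rho_h^i$, the window is generated from $s_{t+1}$ by uniform actions. Therefore $\rho_h^i(g_k)=v_i^\top w_k\in[0,1]$, where

$$v_i=\mathbb E^{\pi^i}\xi_t^*(x_t),\qquad w_k=\int\mathbb E^{\rm unif}[g_k\mid s_{t+1}=s]\,\omega_t^*(s)\,ds .$$

By (2), $\|v_i\|_2\le1$ and $\|w_k\|_2^2\le d$. For $1\le i<K$ put $y_i=\max_{k\ge i}v_i^\top w_k$. By (F3), $\mathbb E^{\pi^i}g_i\le A^Ly_i$.

Discard the indices with $y_i<1/K$, which contribute at most $1$ to $\sum_iy_i$. For the others, set $u_i=v_i/\sqrt{y_i}$ and $\Lambda_i=I/d+\sum_{j\le i}u_ju_j^\top$.

Let $k\ge i$ attain $y_i$. For $j\le i$ we have $v_j^\top w_k\le y_j$, so $(u_j^\top w_k)^2\le v_j^\top w_k$. Thus $\|w_k\|^2_{\Lambda_i}\le1+C+1\le3C$, and

$$y_i=(u_i^\top w_k)^2\le3C\|u_i\|^2_{\Lambda_i^{-1}} .$$

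Since $\|u_i\|_2^2\le K$, Lemma A.1 gives $\sum_iy_i\le1+3Cd\log(1+K^2)\le8Cd\log(1+K)$. ∎

**Proof of Theorem 1.** The fitted model is an MDP on windows, so $\pi^k$ maximizes $\hat{\mathbb E}^\pi[R+\hat B]$ over all policies. Applying Lemma 3(a) twice,

$$V^*\le\hat{\mathbb E}^{\pi^k}[R+\hat B]\le V^{\pi^k}+2\,\hat{\mathbb E}^{\pi^k}\hat B.\tag{5}$$

Let $W_h(x_h)\in[0,2H]$ be the expected bonus from step $h$ onward under $\pi^k$ and $\hat p$, with $W_H=0$. The pointwise inequality $\hat p\le(1+1/H)p^*+(1+H)(\sqrt{\hat p}-\sqrt{p^*})^2$ and (F1) give

$$W_h\le\hat b_h+8H^2\hat\eta_h+(1+1/H)\,\mathbb E^{\pi^k}[W_{h+1}\mid x_h].$$

Unrolling this recursion,

$$\hat{\mathbb E}^{\pi^k}\hat B\le e\sum_h\Big(\alpha_K\sqrt{\mathbb E^{\pi^k}\hat q_h}+8H^2\,\mathbb E^{\pi^k}\hat\eta_h\Big).\tag{6}$$

Both $\hat\eta_h$ and $\hat q_h$ are $[0,1]$-valued functions of the window. By Lemma 1(a), Lemma 4 applies to the first with $C=\beta$. By Lemma 1(c), it applies to the second with $C=\bar d$, because $q_h^{\theta,k}\le q_h^{\theta,i}$ for $i<k$. Summing (5) and (6) over $k$ and using Cauchy–Schwarz,

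$$K(V^*-V^{\bar\pi})\le1+2eH\Big(\alpha_K\sqrt{K\Gamma\bar d}+8H^2\Gamma\beta\Big).$$

Substituting $\alpha_K^2=\tilde O((A^L+d^2)\beta)$, $\Gamma=\tilde O(A^Ld)$ and $\bar d=\tilde O(d)$ proves the theorem. ∎

**Remark 1 (candidates must be POMDPs).** Take $L=2$ and $H\ge6$, and let $a_1$ select corridor 0 or 1. The observation $o_2$ is a fair bit, which then alternates in corridor 0 and repeats in corridor 1. The last observation pays the index of the corridor.

Now keep $\mathbb O$ and $\omega$, but let the feature always name the corridor-0 state with the correct next bit, and the zero payoff at the end. This inconsistent triple fits all data collected from policies that choose corridor 0. It gives every policy the same reward and the same expected bonus, so the planner may choose corridor 0 forever.

## C MLE Guarantee

**Proof of Lemma 1.** We apply Lemma A.2 once for each $\theta$ in (a), and once for each $(\theta,h)$ in each of (b) and (c). The total failure probability is at most $3H|\mathcal F|e^{-\beta}=\delta$.

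(a) Let $Y_i$ be the product of $\sqrt{p^\theta/p^*}$ over the $2H$ independent samples collected with $\pi^i$. Its conditional mean is at most $e^{-c_i}$, where $c_i=\sum_t(\rho_t^i+\tilde\rho_t^i)(\eta_t^\theta)$. At $\theta=\hat\theta_k$ we have $\sum_{i<k}\log Y_i\ge0$, so $\sum_{i<k}c_i\le\beta$.

(b) Draw $x_h\sim\rho_h^i$, and continue in the true model with the rule that attains $\Delta_h^\theta(x_h)$. All sums over $t$ stop at $H-1$. If $x_h$ has positive likelihood under $\theta$, then (F1), (F2) and Cauchy–Schwarz give

$$\Delta_h^\theta(x_h)^2\le2(\ell+1)\sum_{t=h}^{h+\ell}\mathbb E[\eta_t^\theta(x_t)\mid x_h].$$

Otherwise $p_t^\theta(o_{t+1}|x_t)=0$ for some $t<h$. By (F1), this has probability at most $2\sum_{t<h}\mathbb E\eta_t^\theta(x_t)$.

We next bound the law of $x_t$ using (F3).

- For $t\le h$, the process follows $\pi^i$ through step $t-\ell$. So the law of $x_t$ is at most $A^\ell\rho_t^i$.
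- For $h<t\le h+\ell$, it follows $\pi^i$ through step $t-2\ell$, and at most $\ell$ of the remaining actions of $x_t$ are non-uniform. So the law of $x_t$ is at most $A^\ell\tilde\rho_t^i$.

Since $\Delta_h^\theta\le1$, it follows that

$$\rho_h^i\big((\Delta_h^\theta)^2\big)\le2(\ell+1)A^\ell c_i .$$

By (a) and the second bound of Lemma A.2, the empirical sum at $\hat\theta_k$ is at most $4(\ell+1)A^\ell\beta+\beta\le9\ell A^\ell\beta$.

(c) Let $x^i\sim\rho_h^i$ be the stored history and $u_i=\xi_h^\theta(x^i)$. Then $\Sigma_h^{\theta,i}\succeq\frac12(I+\sum_{j\le i}u_ju_j^\top)$, so Lemma A.1 gives $\sum_{i<K}q_h^{\theta,i}(x^i)\le2d\log(1+K)$. Apply the third bound of Lemma A.2 to $X_i=\lambda_1q_h^{\theta,i}(x^i)\in[0,1]$. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 3(b)

We first show that in each model the next observation estimates the feature without bias. Let $m$ be a signed measure of total mass $c$, so that $|c|\le\|\mathbb Om\|_1$. Apply observability to $m-cm'$, where $m'$ is any distribution. This gives

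$$\|m\|_1\le|c|+(\|\mathbb Om\|_1+|c|)/\gamma\le(3/\gamma)\|\mathbb Om\|_1 .$$

By (3), each functional $v^\top\mu_h\mapsto v_j$ therefore has norm at most $3/\gamma$ on a subspace of $L^1$. Extending these functionals by Hahn–Banach gives a vector function $G_h$ with

$$\int G_h(o)\,v^\top\mu_h(o)\,do=v\ \text{ for all }v,\qquad \|G_h(o)\|_2\le3\sqrt d/\gamma.\tag{7}$$

We take $G_0=1$.

Let $\{\theta,\theta'\}=\{\hat\theta_k,\theta^*\}$, and define the following objects in the model $\theta'$. Let $V_h(x,s)$ be the mean of $R$ when $\pi$ continues from the history $x$ and $s_{h+1}=s$. Put

$$g_h=G_h(o_{h+1})^\top\!\int V_h(x_h,s)\,\omega_h(s)\,ds\quad(h<H),\qquad g_H=R .$$

Then $g_0=\mathbb E^{\theta',\pi}R$ and $|g_h|\le3d/\gamma=\kappa/2$. Freezing $x$ in $\pi$ and in $(g_{h+1}-g_h)/\kappa$ thus gives a test.

Run this test in $\theta'$ after any history $x'$. By (7), $g_h$ has the same mean as $V_h(x,s_{h+1})$. By (7) with $v=\psi_{h+1}(s_{h+1},a_{h+1})$, $g_{h+1}$ has the same mean as $V_{h+1}((x,o_{h+1},a_{h+1}),s_{h+2})$. For $h=H-1$, read $R$ in place of the latter. The two means agree by the Bellman equation, so $F^{\theta'}\equiv0$.

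Lemma 2 and (4) now give $|\mathbb E^{\theta,\pi}R-\mathbb E^{\theta',\pi}R|\le\kappa\,\mathbb E^{\theta,\pi}B^\theta$, for both choices of $\theta$. ∎

### D.2 Proof of Lemma 5

*One observation.* Let $s\sim m$ and $o\sim\mathbb O(\cdot|s)$, and let $y(s)$ be bounded. Writing sd for standard deviation, we claim

$$\mathbb E\,\mathrm{sd}(y\mid o)\le\sqrt{1-\gamma^2/4}\;\mathrm{sd}(y).\tag{8}$$

Normalize $y$ to mean $0$ and variance $1$, and let $c=\mathbb E|y|$. The measure $ym$ has mass zero, so $\mathbb E|\mathbb E[y|o]|=\|\mathbb O(ym)\|_1\ge\gamma c$. By the law of total variance and Jensen's inequality, the left side of (8) is at most $\sqrt{1-\gamma^2c^2}$.

Also, $y^2m$ is a distribution with $\mathrm{TV}(m,y^2m)=1-\mathbb E\min(1,y^2)\ge1-c$. By (F1) and observability, the left side of (8) is at most

$$\mathbb E\sqrt{\mathbb E[y^2|o]}=\int\sqrt{\mathbb Om\cdot\mathbb O(y^2m)}\le\sqrt{1-\gamma^2(1-c)^2}.$$

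One of $c$ and $1-c$ is at least $1/2$, which proves (8).

*The prior.* We may assume $t=h-L\ge1$. By Kiefer and Wolfowitz (1960), the G-optimal design $\varrho$ on the closure of the range of $\psi_t$ satisfies $v^\top M^{-1}v\le d$ on that set. Here $M=\mathbb E_\varrho vv^\top$ is inverted on the span of the set. Hence

$$\psi_t^\top\omega_t=\mathbb E_\varrho\big[(v^\top M^{-1}\psi_t)\,v^\top\omega_t\big]\le d\,m_t .$$

*Iteration.* Condition on $x_t$. Let $Q$ be the law of the subsequent process when $s_{t+1}\sim m_t$, with the same policy. The actual law has density $Z=Z(s_{t+1})\le d$ with respect to $Q$, and $\mathbb E_QZ=1$.

Let $s$ be the current state and $\mathcal G$ the observations and actions revealed after step $t$. Put $y=\mathbb E_Q[Z|s,\mathcal G]$ and $\sigma=\mathbb E_Q\,\mathrm{sd}_Q(y|\mathcal G)$. Initially $\sigma\le\sqrt d$, and it evolves as follows.

- Revealing an observation leaves $y$ unchanged. By (8), it multiplies $\sigma$ by at most $e^{-\gamma^2/8}$.
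- Revealing an action changes nothing.
- A transition replaces $y$ by its conditional mean given the new state and $\mathcal G$. This cannot increase $\sigma$.

At $s=s_{h+1}$, after $L$ observations, we have $\sigma\le\varepsilon_L$. Given $\mathcal G$, the law of $s$ under $Q$ is $\phi_h^\top\omega_h$. Its actual law is $\xi_h^\top\omega_h$, with relative density $y/\mathbb E_Q[y|\mathcal G]$. The actual mean of their $L^1$ distance is therefore $\mathbb E_Q|y-\mathbb E_Q[y|\mathcal G]|\le\sigma$. ∎

### D.3 Proof of Theorem 2

Here $\lambda=A\beta$ and $\alpha\le13\sqrt{\lambda d}$.

*Planning.* Apply Lemma 5 in the fitted model, under any policy. By (F2), its trajectory law is within $H\varepsilon_L/2$ in TV of that of its window MDP. By (3), replacing $\hat\xi_h$ by $\hat\phi_h$ changes the expected bonus at step $h$ by at most $\alpha\varepsilon_L/\sqrt\lambda$.

The planner's payoff lies in $[0,2H+1]$. So its objective differs from $\hat{\mathbb E}^\pi[R/\kappa+\hat B]$ by at most $15H^2\sqrt d\,\varepsilon_L\le\epsilon/(4\kappa)$. As in (5), Lemma 3(b) gives

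$$V^*-V^{\pi^k}\le2\kappa\,\hat{\mathbb E}^{\pi^k}\hat B+\epsilon/2.\tag{9}$$

*The bonus is a response.* For a history $x$ at step $h$, set

$$w_x=\hat\Sigma_h^{-1}\hat\xi_h(x)\big/\sqrt{\hat q_h(x)},\qquad c=\frac{\gamma\sqrt\lambda}{3\sqrt d},\qquad f_x=c\,w_x^\top\hat G_h(o_{h+1}).$$

Since $\|w_x\|_{\hat\Sigma_h}=1$, we have $\|w_x\|_2\le\lambda^{-1/2}$ and $|f_x|\le1$. By (7), the fitted response of $f_x$ at $x'$ is $c\,w_x^\top\hat\xi_h(x')$. At $x'=x$ this equals $c\sqrt{\hat q_h(x)}$. Its squares over $\mathcal D_h$ sum to at most $c^2\le\lambda$, so by Lemma 2 the true response at $x$ is at most $b_h^*(x)$.

Apply Lemma 3(b) to the payoff $(1+f_{x_h})/2$:

$$\hat{\mathbb E}^{\pi^k}\hat b_h\le\frac\alpha c\,\hat{\mathbb E}^{\pi^k}f_{x_h}\le\frac\alpha c\Big(\mathbb E^{\pi^k}b_h^*+2\kappa\,\mathbb E^{\pi^k}B^*\Big).$$

Since $\alpha/c\le7\kappa$, summing over $h$ gives $\hat{\mathbb E}^{\pi^k}\hat B\le21\kappa^2H\,\mathbb E^{\pi^k}B^*$.

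*Summation.* By Jensen's inequality and (F3), $\mathbb E^{\pi^k}b_h^*\le\alpha\big(A\rho_h^k(q_h^{\theta^*,k})\big)^{1/2}$. Combining this with (9), Lemma 1(c) and Cauchy–Schwarz,

$$K(V^*-V^{\bar\pi})\le1+K\epsilon/2+42\kappa^3H^2\alpha\sqrt{KA\bar d}.$$

Substituting $\kappa=6d/\gamma$, $\alpha^2=O(Ad\beta)$ and $\bar d=\tilde O(d)$ proves the theorem. ∎

### D.4 Proof of Proposition 1

*The instance.* The states and observations are $0,1,2$, and $s_1=0$. Before step $H$, the observation is the state with probability $1/2$ and is $2$ otherwise. At step $H$ it is the state. Thus $\gamma=1/2$. The only reward is $r_H(o)=o/2$.

Let $A$ be even. From states $0$ and $1$, a special action $a^\circ$ leads to $1$ and every other action leads to $0$. The exception is step 1, where $A/2$ of the other actions *enter* state $2$. State $2$ is absorbing, so $V^*=1$, whereas a policy that never enters has value at most $1/2$.

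The second model, the *decoy*, differs only in that its last transition sends $2$ to $0$. In both models $\omega(s')=e_{s'}$, so a feature is a distribution of the next state.

Take $H=\lceil(\log\log A)^2\rceil$. The prescribed window length is then $L=\Theta(\log\log A)$. For large $A$ we have $H\ge2L+2$, while $H^22^{-L}\to0$ and $2^L/\sqrt A\to0$.

Let $\pi^0$ always play $a^\circ$. We show by induction that no iterate enters. Suppose that $\pi^0,\dots,\pi^{k-1}$ do not. Since $H-1-2L\ge1$, no sample at step $H-1$ has entered. The two likelihoods are then equal, and we let the oracle return the decoy.

*The feature $e_1$ has the largest bonus at each step $h\ge1$.* For $k<A^2$ its bonus is the cap $2$, because $\alpha_k\ge4A$ and $\lambda_k+k\le2A^2$.

For larger $k$, consider the window feature of a new sample in $\mathcal D_h$. It has three properties.

- Its coordinate $1$ is nonzero only if $a_h=a^\circ$, which has probability $1/A$.
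- It equals $e_0$ with probability at least $1/3$.
- If $h<H-1$, then with probability at least $2^{-L-1}$ it equals a fixed vector $p=(1-\tau)e_2+\tau e_0$ with $\tau\le2^{1-L}$.

For $h\le L$, the third property holds with $\tau=0$, since $a_1$ is uniform. For $h>L$, it comes from the event that all $L$ observations in the window are $2$ and $a_h\ne a^\circ$. The design prior is uniform, so on this event the filter leaves mass $\tau=2^{1-L}/(1+2^{1-L})$ on $\{0,1\}$.

By the Azuma–Hoeffding inequality, the three corresponding counts stay within $k/\sqrt A$ of their summed conditional means for all $h$ and all $k\ge A^2$. The failure probability is at most $6H\sum_{k\ge A^2}e^{-2k/A}\to0$.

On this event $\Sigma_{11}\le3k/\sqrt A$, and $e_0$ and $p$ each occur at least $k2^{-L-2}$ times. Hence

$$\|e_1\|^2_{\Sigma^{-1}}\ge\frac1{\Sigma_{11}}\ge\frac{\sqrt A}{3k},\qquad \|e_0\|^2_{\Sigma^{-1}},\ \|p\|^2_{\Sigma^{-1}}\le\frac{2^{L+2}}k,\qquad \|e_2\|^2_{\Sigma^{-1}}\le\frac{9\cdot2^{L+2}}k .$$

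The claim follows by convexity of the norm. At $h=H-1$ the decoy's features have no $e_2$ component, so $p$ is not needed.

*The planner does not enter.* Let $M\le2H$ be the sum of the maximal bonuses. Work in the decoy's window MDP, conditionally on $o_1$.

Always playing $a^\circ$ produces the feature $e_1$ at every step, unless $L$ consecutive observations equal $2$. Its value is therefore at least $M+\frac12-(2H+1)H2^{-L}$.

After entering, the filter leaves mass at most $2^{1-L}$ on $\{0,1\}$ for as long as the observations are $2$. So the reward is zero except with probability at most $H2^{1-L}$, and the value is at most $M+H2^{-L}$.

For large $A$, entering is strictly worse. Thus $\pi^k$ does not enter, which completes the induction. ∎
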